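\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\MH}{MH}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Average-Case Convergence Bounds for Layered Multi-Fidelity MCMC
with Random Subchain Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
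Layered samplers such as FLARE MCMC use chains for cheap approximate posteriors as proposals for an expensive one. The convergence rate of FLARE depends on the minimum ratio between adjacent posteriors, and its authors asked whether an expectation could replace that minimum. We prove that it can, for a variant whose subchain lengths are random powers of two and which occasionally skips a layer. Take one coarse layer and any two positive densities on a general state space. The correlation time of bounded observables is then $O(\log^3\!M\,[1+(I+1/M)/\Phi^2])$. Here $M$ is the longest subchain, $\Phi$ is the conductance of plain Metropolis--Hastings on the target, and $I$ is the mean-square change of the log-density error in one coarse step, with each change truncated at one. The quantity $I$ is at most a constant times the expected Kullback--Leibler divergence between the transition kernels of the two layers. For $J$ coarse layers we prove a product bound using moments of order $2J$. For a log-smooth target on $\R^d$ with Cheeger constant $\psi$, any positive $C^1$ surrogate with mean-square score error $F$ gives $\widetilde O(1+F/\psi^2)$ fine evaluations per effective sample at stationarity. In high dimension, no sampler based on density evaluations improves this dependence on $F$ by more than logarithms. We also give an example on which every fixed subchain length is quadratically slower, up to logarithms.
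\end{abstract}

\section{Introduction}

When a likelihood is computed by simulation, the cost of Markov chain Monte Carlo (MCMC) is essentially the number of simulations. Most simulators can also be run at a lower fidelity for much less. Layered samplers exploit this by running a subchain on a coarse posterior and submitting only its endpoint to the fine one. The fine posterior remains exactly invariant, and no gradients are required.

How accurate must the coarse model be for this to save work? Venkatesan, Shelton, Ho, Bird and Wu \cite{flare} prove a convergence rate for their sampler, FLARE MCMC, in which layer $j$ contributes the factor $\min_\theta \pi_{j+1}(\theta)/\pi_j(\theta)$. This factor is zero already for two Gaussians with equal covariance and different means. They leave open whether the minimum can be turned into an expectation, such as a Kullback--Leibler (KL) divergence between adjacent layers. The question matters in practice, because a pilot run or a training loss reports the average error of a surrogate and cannot certify its worst error.

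The obstacle is that a rare error can block the chain. The coarse model may be wrong only in a thin region that cuts the state space in two. The mean acceptance rate is then high, while almost every long subchain that crosses the region is rejected.

We show that randomizing the subchain length over all scales removes this obstacle. Draw the length uniformly from $2,4,\dots,M$, and with the same probability as each length skip the coarse layer altogether. With one coarse layer and positive densities, the number of fine evaluations per effective sample, for bounded observables at stationarity, is at most
\begin{equation}\label{eq:intro}
C\log^3(2M)\left(1+\frac{I+1/M}{\Phi^2}\right),
\qquad
I=\E\,\min\Bigl\{1,\Bigl|\log\tfrac{\pi_0}{\pi_1}(Y)-\log\tfrac{\pi_0}{\pi_1}(X)\Bigr|^2\Bigr\}.
\end{equation}
Here $X$ is drawn from the target $\pi_0$, $Y$ is one step of the coarse chain from $X$, and $\Phi$ is the conductance of plain Metropolis--Hastings on $\pi_0$. Cheeger's inequality gives the plain sampler a bound of order $\Phi^{-2}$. The surrogate multiplies that bound by $I$, up to logarithms, and it enters through nothing else. It need not be smooth, overlap appreciably with the target, or have a rapidly mixing chain of its own.

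Theorem~\ref{thm:main} proves \eqref{eq:intro} and extends it to any number of layers under higher moments. Corollary~\ref{cor:kl} restates it with a KL divergence between transition kernels, and Corollary~\ref{cor:score} with the mean-square score error for smooth targets on $\R^d$. Section~\ref{sec:examples} shows that these bounds are sharp up to logarithms. It also shows that \eqref{eq:intro} fails if the subchain length is fixed, or if $I/\Phi^2$ is replaced by a polynomial in the KL divergence between the posteriors.

\section{Background}

Let $\Theta$ be a standard Borel space with a $\sigma$-finite measure $\lambda$. The posteriors $\pi_0,\dots,\pi_J$ are strictly positive probability densities with respect to $\lambda$, known up to constants. We use the same symbol for a density and its measure. The target is $\pi_0$, and $\pi_J$ is the coarsest model. A base proposal $R$, reversible with respect to $\lambda$, is given. It may be a symmetric random walk, or a Crank--Nicolson proposal when $\lambda$ is a Gaussian prior.

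We write $\pi\otimes K$ for the law of $(X,Y)$ when $X\sim\pi$ and $Y\sim K(X,\cdot)$, and put $\Delta f(x,y)=f(y)-f(x)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Metropolis--Hastings MCMC}

A \emph{proposal rule} $\cR$ is a finite list of triples $(c_a,R_a,\mu_a)$. The weights $c_a>0$ sum to one, and the Markov kernel $R_a$ is reversible with respect to the positive density $\mu_a$. For a positive probability density $\pi$, the kernel $\MH(\pi,\cR)$ stays at $x$ with probability $1/2$. Otherwise it picks $a$ with probability $c_a$, draws $y\sim R_a(x,\cdot)$, and accepts $y$ with probability
\begin{equation}\label{eq:accept}
\min\left\{1,\frac{\pi(y)\,\mu_a(x)}{\pi(x)\,\mu_a(y)}\right\}.
\end{equation}
This kernel is $\pi$-reversible. It is also lazy, and so positive semidefinite on $L^2(\pi)$.

Our baseline is the plain sampler $Q=\MH(\pi_0,\{(1,R,1)\})$, which uses no surrogate. Its conductance and spectral gap are
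\[
\Phi=\inf_{0<\pi_0(A)\le 1/2}\frac{(\pi_0\otimes Q)(A\times A^c)}{\pi_0(A)},
\qquad
\gamma=\inf_f\frac{\E_{\pi_0\otimes Q}(\Delta f)^2}{2\Var_{\pi_0}f}.
\]

\subsection{Related Work}

Proposing the endpoint of a surrogate chain is Liu's surrogate transition method \cite{liu}. Its one-step form is delayed acceptance \cite{cf}. Lykkegaard et al.\ \cite{mlda} made it recursive and proved detailed balance for random subchain lengths, which they use for variance reduction. Mixing in steps that bypass the surrogate is a known safeguard \cite{sgh}. The ingredients of our sampler are therefore familiar. What is new is the bound that they satisfy when the lengths are spread over all scales.

Banterle et al.\ \cite{banterle} and Sherlock and Lee \cite{sl} study when delayed acceptance inherits the ergodic properties of Metropolis--Hastings. Kim and Rao \cite{kr} study when a Metropolis correction inherits the spectral gap of a reversible proposal. Kutri and Scheichl \cite{ks} prove a warm-start mixing time $O(\kappa\max\{\kappa,d\})$ for a localized surrogate transition, where $\kappa$ is the condition number. They assume that target and surrogate are smooth and strongly log-concave, and that the gradient error is uniformly small on a ball. If the error has that size only in mean square, Corollary~\ref{cor:score} gives a bound smaller by a factor $d$, up to logarithms and at fixed accuracy and warmness. It uses no convexity of the surrogate.

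Gopi, Lee and Liu \cite{gll} sample a convex $G$-Lipschitz perturbation of a known $m$-strongly convex potential with $\widetilde O(G^2/m)$ evaluations of the perturbation. For smooth targets, Corollary~\ref{cor:score} has the same form, with a mean square in place of $G^2$ and isoperimetry in place of convexity. Unlike their result, ours needs a warm start and has polynomial dependence on the accuracy. Without convexity or a warm start, even a Lipschitz perturbation of a Gaussian can need exponentially many evaluations in $G^2$ \cite{vence}.

Mean-square score error is the standard hypothesis in score-based generative modelling \cite{llt,chen}, where the error appears as a bias. Here the target is exactly invariant, and the error, which may be large, appears in the running time. Lemma~\ref{lem:compare} is a discrete version of the change of measure on paths used in \cite{chen}. Its conclusion is a comparison with a remainder, of the kind studied through weak Poincar\'e inequalities \cite{wpi}.

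The main new step is Lemma~\ref{lem:scales}, which removes the remainder by combining all time scales. Its closest relative known to us is the theorem of Kwok and Lau \cite{kl} that $t$ lazy steps multiply a small conductance by order $\sqrt t$; that theorem allows no exceptional sets. The statement also resembles the formulas for Sobolev norms in \cite{bsvy}, and the proof conditions forwards and backwards in time in the manner of Lyons and Zheng \cite{lz}.

\section{Dyadic FLARE}

We make three changes to FLARE. Every layer is lazy. Each subchain has a random length, so that long subchains move quickly where the coarse model is good and short ones get through where it is not. Finally, a layer may take the proposal of the next layer and test it directly. The coarse densities are fixed throughout. They may include the floor used for layer tuning in \cite{flare}, provided its value is frozen.

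\subsection{Algorithm Specification}

For $1\le j\le J$, let $M_j=2^{n_j}\ge2$ be the longest subchain at layer $j$. Put $N_j=n_j+1$ and $N=\max_jN_j$. Starting from $\cR_J=\{(1,R,1)\}$, define
\begin{equation}\label{eq:rules}
K_j=\MH(\pi_j,\cR_j),\qquad
\cR_{j-1}=\frac1{N_j}\cR_j\ \cup\ \Bigl\{\Bigl(\frac1{N_j},\,K_j^{2^k},\,\pi_j\Bigr):1\le k\le n_j\Bigr\},
\end{equation}
where the factor in front of $\cR_j$ multiplies its weights. The sampler is $K_0$, written out in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Dyadic FLARE. One step of $K_0$ from $x$ is \textsc{Step}$(x,0)$.}\label{alg}
\begin{algorithmic}
\Function{Step}{$x,j$}
  \State With probability $1/2$, \Return $x$
  \State $(y,\mu)\gets\textsc{Propose}(x,j)$
  \State \Return $y$ with probability $\min\{1,\pi_j(y)\mu(x)/(\pi_j(x)\mu(y))\}$, and $x$ otherwise
\EndFunction
\Function{Propose}{$x,j$}
  \If{$j=J$} draw $y\sim R(x,\cdot)$ and \Return $(y,1)$ \EndIf
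  \State Draw $k$ uniformly from $\{0,1,\dots,n_{j+1}\}$
  \If{$k=0$} \Return $\textsc{Propose}(x,j+1)$ \EndIf
  \State Set $y\gets x$, then repeat $y\gets\textsc{Step}(y,j+1)$ a total of $2^k$ times
  \State \Return $(y,\pi_{j+1})$
\EndFunction
\end{algorithmic}
\end{algorithm}

One step of $K_0$ needs at most one new evaluation of $\pi_0$ and at most $2M_1\cdots M_j$ evaluations of $\pi_j$. With probability at least $N^{-J}$ it is a step of $Q$. Its spectral gap is thus at least $\gamma/N^J$, however poor the surrogates are.

\subsection{Convergence Rate}

We measure efficiency by the summed autocovariances that determine the effective sample size.

\begin{definition}
Let $K$ be lazy and $\pi_0$-reversible, and let $(X_m)$ be its stationary chain. The \emph{correlation time} of $K$ is
\[
\tau(K)=\sup_{|g|\le1}\ \sum_{m\ge0}\Cov\bigl(g(X_0),g(X_m)\bigr).
\]
For $1\le r\le2$, let $\Lambda_r(K)\in[0,\infty]$ be the least constant such that all bounded $f$ satisfy
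\[
\|f-\pi_0f\|_{L^1(\pi_0)}\le\Lambda_r(K)\,\|\Delta f\|_{L^r(\pi_0\otimes K)}.
\]
\end{definition}

The next lemma collects standard consequences of these definitions (compare \cite{kv}). By part (a), $n$ steps carry the same worst-case guarantee as $n/(2\tau)$ independent draws.

\begin{lemma}\label{lem:basic}
Let $K$ be lazy and $\pi_0$-reversible, and let $|g|\le1$.
\begin{enumerate}
\item[(a)] At stationarity, $\E\bigl(\frac1n\sum_{m<n}g(X_m)-\pi_0g\bigr)^2\le2\tau(K)/n$. If an initial law satisfies $\nu\le A\pi_0$, then $\|\nu K^n-\pi_0\|_{\mathrm{TV}}\le A\,\tau(K)/n$.
\item[(b)] $2(\Var_{\pi_0}g)^2/\E_{\pi_0\otimes K}(\Delta g)^2\le\tau(K)\le2\Lambda_2(K)^2$.
\item[(c)] The plain sampler satisfies $\Lambda_r(Q)\le\min\{\Phi^{-1},2\gamma^{-1/r}\}$ for $1\le r\le 2$.
\end{enumerate}
\end{lemma}

The following expectation takes the place of the minimum density ratio.

\begin{definition}\label{def:I}
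Fix $p\ge1$ and let $h_j=\log(\pi_0/\pi_j)$. The \emph{discrepancy} of layer $j$ is
\[
I_j=\Bigl(\E_{\pi_0\otimes K_j}\min\{1,|\Delta h_j|\}^{2p}\Bigr)^{1/p}\in[0,1].
\]
\end{definition}

The discrepancy involves no normalizing constants. It is determined by the mean of a bounded quantity that is observed by taking one step of $K_j$ from a posterior sample.

For the analysis we introduce $Q_j=\MH(\pi_0,\cR_j)$, which uses the proposals of layer $j$ but tests each one against the true posterior. Thus $Q_J=Q$ and $Q_0=K_0$. The accepted endpoints of subchains of length $t$ at layer $j$ are described by the symmetric measure
\[
\Gamma_{j,t}=\min\{1,e^{\Delta h_j}\}\cdot(\pi_0\otimes K_j^t)\quad\text{on }\Theta^2.
\]
Outside a small set of endpoint pairs, one fine test after $t$ coarse steps does as well as $t$ fine tests.

\begin{lemma}\label{lem:compare}
For $1\le j\le J$ and $t\ge1$ there is a set $B\subset\Theta^2$ with $(\pi_0\otimes Q_j^t)(B)\le(528\,p\,t\,I_j)^p$ such that $\pi_0\otimes Q_j^t\le2e^2\,\Gamma_{j,t}$ on the complement of $B$.
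\end{lemma}

A single $t$ near $1/I_j$ is not enough, since $B$ may contain every pair that crosses some cut. The next lemma says that exceptional sets of these sizes cannot hide a cut at all scales at once. It holds for every reversible chain.

\begin{lemma}\label{lem:scales}
Let $K$ be $\pi_0$-reversible. Let $p\ge1$ and $1\le s<r\le2$ satisfy $1/s=1/r+1/(2p)$. Let $n\ge1$ and $\varepsilon\ge2^{-n}$. Suppose $B_0=\emptyset$, and that sets $B_1,\dots,B_n\subset\Theta^2$ satisfy $(\pi_0\otimes K^{2^k})(B_k)\le(2^k\varepsilon)^p$. If $\Lambda_s(K)<\infty$, then for every bounded $f$,
\[
\|f-\pi_0f\|_{L^1(\pi_0)}\le4\Bigl(1+6\sqrt{p(n+1)\varepsilon}\;\Lambda_s(K)\Bigr)
\sum_{k=0}^n\bigl\|\one_{B_k^c}\,\Delta f\bigr\|_{L^r(\pi_0\otimes K^{2^k})}.
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:rate}. Together they give the main result.

\begin{theorem}\label{thm:main}
Let $\pi_0,\dots,\pi_J$ be any positive probability densities, and let the discrepancies be defined with some $p\ge J$. Put $T=\min\{\Phi^{-2},\gamma^{-1-J/p}\}$. Then dyadic FLARE satisfies
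\begin{equation}\label{eq:main}
\tau(K_0)\le(Cp^2N^3)^J\left(1+T\prod_{j=1}^J\Bigl(I_j+\frac1{M_j}\Bigr)\right).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $T<\infty$. Write $\varepsilon_j=I_j+1/M_j\le2$, and define $r_j$ by $1/r_j=1/2+j/(2p)$. Since $p\ge J$, we have $2=r_0>\dots>r_J\ge1$. Lemma~\ref{lem:basic}(c) gives $\Lambda_{r_J}(Q_J)\le2\sqrt T$.

Fix $j\ge1$ with $\Lambda_{r_j}(Q_j)<\infty$, and put $r=r_{j-1}$. Apply Lemma~\ref{lem:scales} with $K=Q_j$, $s=r_j$, $n=n_j$ and $\varepsilon=528\,p\,\varepsilon_j$, taking for $B_k$ the set that Lemma~\ref{lem:compare} provides at $t=2^k$. Call the terms of the resulting sum $z_0,\dots,z_{n_j}$. By \eqref{eq:rules}, off the diagonal of $\Theta^2$,
\[
\pi_0\otimes Q_{j-1}=\frac1{N_j}\Bigl(\pi_0\otimes Q_j+\frac12\sum_{k=1}^{n_j}\Gamma_{j,2^k}\Bigr).
\]
Lemma~\ref{lem:compare} therefore gives $\sum_kz_k^r\le4e^2N_j\,\E_{\pi_0\otimes Q_{j-1}}|\Delta f|^r$. By H\"older's inequality, $\sum_kz_k\le4e^2N_j\|\Delta f\|_{L^r(\pi_0\otimes Q_{j-1})}$. Hence
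\[
\Lambda_{r_{j-1}}(Q_{j-1})\le CpN^{3/2}\bigl(1+\sqrt{\varepsilon_j}\,\Lambda_{r_j}(Q_j)\bigr).
\]
Iterate from $j=J$ down to $j=1$, using $\varepsilon_j\le2$ in the intermediate terms. This yields
\[
\Lambda_2(K_0)\le(CpN^{3/2})^J\bigl(1+\sqrt{T\varepsilon_1\cdots\varepsilon_J}\bigr),
\]
and Lemma~\ref{lem:basic}(b) completes the proof.
\end{proof}

The case $J=p=1$ is \eqref{eq:intro}. As in \cite{flare}, each layer contributes one factor, but every factor is now an expectation under the target. The constant $T$ depends only on the target and the base proposal. For chains on which Cheeger's inequality is loose, the choice $p=J\log(e/\gamma)$ gives $T\le e/\gamma$. Moments of logarithmic order thus allow the relaxation time of the plain sampler to replace $\Phi^{-2}$.

\subsection{Kullback--Leibler Divergence and Score Error}

With one coarse layer, the minimum can be replaced by a KL divergence between adjacent layers, provided it is taken between their transition kernels.

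\begin{corollary}\label{cor:kl}
Let $J=1$ and $D=\E_{X\sim\pi_0}\KL\bigl(Q(X,\cdot)\,\|\,K_1(X,\cdot)\bigr)$. Then
\[
\tau(K_0)\le CN^3\bigl(1+(D+1/M_1)/\Phi^2\bigr).
\]
\end{corollary}

\begin{proof}
Take $p=1$. Let $\mu=\pi_0\otimes K_1$ and $\nu=\pi_0\otimes Q$, so that $D=\KL(\nu\|\mu)$. Exchanging the two coordinates fixes $\nu$ and maps $\mu$ to $\mu^\top=e^{\Delta h_1}\mu$. Let $\mathcal H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, which is at most $\KL(\nu\|\mu)$. Since $\min\{1,z^2\}\le7(1-e^{z/2})^2$ for all real $z$, the triangle inequality for $\mathcal H$ gives $I_1\le7\mathcal H^2(\mu,\mu^\top)\le28\mathcal H^2(\mu,\nu)\le28D$.
\end{proof}

On $\R^d$ the discrepancy is controlled by the relative Fisher information
\[
F=\E_{\pi_0}|\nabla\log\pi_0-\nabla\log\pi_1|^2,
\]
which is the loss minimized by score matching \cite{hyv}. We write $\pi_0^+(A)$ for the Minkowski boundary measure of a set $A$.

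\begin{corollary}\label{cor:score}
Let $J=1$ and $\pi_0\propto e^{-U}$ on $\R^d$, with $\nabla U$ being $L$-Lipschitz. Suppose $\pi_0^+(A)\ge\psi\min\{\pi_0(A),\pi_0(A^c)\}$ for all Borel $A$, where $0<\psi\le\sqrt L$. Let $\pi_1$ be any positive $C^1$ density. Put $a=2\log(eLd/\psi^2)$ and $\sigma^2=1/(2a^2Ld)$, and let $R(x,\cdot)=\mathcal N(x,\sigma^2\mathrm{Id})$. If
\[
\frac1{\sigma^2(F+\psi^2)}\le M_1\le\frac2{\sigma^2\psi^2},
\qquad\text{then}\qquad
\tau(K_0)\le Ca^3\Bigl(1+\frac F{\psi^2}\Bigr).
\]
\end{corollary}

The proof is in Appendix~\ref{app:score}. Gradients appear only in the analysis. The largest admissible $M_1$ can be chosen without knowing $F$. With the smallest, an effective sample takes $O(a^5(Ld+F)/\psi^2)$ coarse evaluations. The corresponding bound for plain random walk Metropolis is of order $Ld/\psi^2$ fine evaluations \cite{alpw}, so the explicit factor $d$ has moved to the cheap model.

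\subsection{Choosing the Number of Inner Steps $M$}

The optimal length in \cite{flare} depends on an unknown minorization constant. Theorem~\ref{thm:main} instead suggests taking $M_j$ near $1/I_j$. This rule is not circular: $I_j$ depends only on $M_{j+1},\dots,M_J$, so the lengths can be set from the coarsest layer outwards.

\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{thm:main}, let $b_j$ be the cost of evaluating $\pi_j$, and let each $M_j$ be the smallest power of two exceeding $1/I_j$. If $TI_1\cdots I_J\ge1$, then the evaluation cost of one step, multiplied by $\tau(K_0)$, is at most
\[
(Cp^2N^3)^J\;T\sum_{j=0}^Jb_j\,I_{j+1}\cdots I_J .
\]
\end{corollary}

\begin{proof}
A step costs at most $2\sum_jb_jM_1\cdots M_j$. Multiply by \eqref{eq:main} and use $1\le M_jI_j\le2$.
\end{proof}

With one coarse layer the cost is $T(b_0I_1+b_1)$ up to the prefactor, against $Tb_0$ for the same bound on the plain sampler.

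\section{Examples and Lower Bounds}\label{sec:examples}

Both examples have one coarse layer. The proofs are in Appendix~\ref{app:lower}.

\subsection{An Error Confined to a Thin Region}

Let $w$ be a large multiple of $5$ and let $\Theta=\{-w^3,\dots,w^3\}$. The proposal $R$ moves by $\pm1$ with equal probabilities, and stays put if the move would leave $\Theta$. Let $\pi_0$ be uniform, and let
\[
\pi_1(x)\propto\exp\Bigl(-\frac Hw\min\{\max\{x,0\},w\}\Bigr),\qquad H=40\log w.
\]
The two densities have the same local shape except on $[0,w]$. For $m\ge1$, let $G_m=\MH(\pi_0,\{(1,K_1^m,\pi_1)\})$ be lazy FLARE with fixed length $m$.

\begin{theorem}\label{thm:ramp}
In this example both KL divergences between $\pi_0$ and $\pi_1$ are at most $40\log w$, and the following hold for all large $w$.
\begin{enumerate}
\item[(a)] For $w^4\le M_1\le2w^4$, the bound \eqref{eq:intro} gives $\tau(K_0)\le Cw^2\log^5w$.
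\item[(b)] Every mixture of $Q,G_1,G_2,\dots$ has $\tau\ge cw^2$.
\item[(c)] For every $m$, every mixture of $Q$ and $G_m$ has $\tau\ge cw^4$.
\end{enumerate}
\end{theorem}

By (b), no distribution of lengths improves on \eqref{eq:intro} here by more than logarithms, and none achieves a bound polynomial in the KL divergence between the posteriors. By (c), the best fixed length is quadratically slower than the dyadic choice, up to logarithms.

\subsection{A Shifted Gaussian}

Let $\pi_1=\mathcal N(0,\mathrm{Id})$ and $\pi_0=\mathcal N(v,\mathrm{Id})$ on $\R^d$, with $|v|^2\le2F_0$. The minimum density ratio is zero unless $v=0$, while $F=|v|^2=2\KL(\pi_0\|\pi_1)$. Suppose dyadic FLARE is started from one exact draw and given $n$ fine evaluations. By Corollary~\ref{cor:score} and Lemma~\ref{lem:basic}(a), it estimates $\pi_0g$ with mean squared error $O((1+F_0)\log^3(2d)/n)$ for every $|g|\le1$.

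The next theorem shows that this is optimal up to the logarithm, even among adaptive and nonreversible methods. It rests on the fact that one function value reveals one direction, as do lower bounds for derivative-free optimization \cite{duchi,gll}.

\begin{theorem}\label{thm:oracle}
Let $n\ge F_0\ge2500$ and $d\ge100n^2$. Consider any randomized algorithm that knows $\pi_1$, receives one exact draw from $\pi_0$, evaluates the unnormalized density $\exp(v\cdot x-|x|^2/2)$ at $n$ adaptively chosen points, and returns a probability measure $\hat\pi$, such as a weighted sample. Then for some $v$ with $|v|^2\le2F_0$ and some $|g|\le1$,
\[
\E(\hat\pi g-\pi_0g)^2\ge\frac{F_0}{800\,n}.
\]
\end{theorem}

\section{Summary}

With subchain lengths spread over all scales, the efficiency of a layered sampler is controlled by averages of the coarse models' errors under the target. For one coarse layer a mean square suffices, and the resulting bound is sharp up to logarithms. For $J$ layers we use moments of order $2J$ and lose a logarithmic factor per layer; we have not shown that either is necessary. The bounds concern bounded observables, stationary or warm starts, and fixed surrogates. They do not cover burn-in from an arbitrary point or tuning that continues during the run.

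\appendix

\section{Convergence Rate Proofs}\label{app:rate}

We use the following inequality of Rio \cite[Theorem 2.1]{rio}. If $d_1,\dots,d_t$ are martingale differences and $2\le q<\infty$, then
\begin{equation}\label{eq:rio}
\Bigl\|\sum_id_i\Bigr\|_q^2\le(q-1)\sum_i\|d_i\|_q^2.
\end{equation}
Inner products are in $L^2(\pi_0)$, and $\bar g=g-\pi_0g$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Since $K$ is positive semidefinite, the covariances $c_m(g)=\langle\bar g,K^m\bar g\rangle$ are nonnegative and nonincreasing. This gives the first claim, and also $c_n(g)\le\tau(K)/n$. With $u=d\nu/d\pi_0$, the Cauchy--Schwarz inequality for the form $\langle\cdot,K^n\cdot\rangle$ gives
\[
|\nu K^n(E)-\pi_0(E)|\le\sqrt{c_n(u)\,c_n(\one_E)}\le A\,\tau(K)/n.
\]

(b) Let $\rho$ be the spectral measure of $\bar g$, which lives on $[0,1]$. The lower bound is the inequality $(\int d\rho)^2\le\int(1-z)^{-1}d\rho(z)\int(1-z)\,d\rho(z)$. For the upper bound, put $u_n=\sum_{m<n}K^m\bar g$ and $s_n=\langle g,u_n\rangle\ge0$. Then
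\[
\tfrac12\E_{\pi_0\otimes K}(\Delta u_n)^2=\langle u_n,\bar g-K^n\bar g\rangle\le s_n.
\]
So $s_n\le\|u_n\|_1\le\Lambda_2(K)\sqrt{2s_n}$, and we let $n\to\infty$.

(c) Let $m$ be a median of $f$, so that $\|\bar f\|_1\le2\|f-m\|_1$. Integrating the definition of $\Phi$ over the level sets of $f$ gives $\E|\Delta f|\ge2\Phi\|f-m\|_1$. Hence $\Lambda_r(Q)\le\Lambda_1(Q)\le1/\Phi$.

Each function $u_\pm=(f-m)_\pm^{r/2}$ vanishes on a set of probability at least $1/2$. Therefore
\[
\pi_0(u_\pm^2)\le2\Var u_\pm\le\gamma^{-1}\E(\Delta u_\pm)^2\le\gamma^{-1}\E|\Delta(f-m)_\pm|^r.
\]
Adding the two bounds gives $\|f-m\|_r^r\le\gamma^{-1}\E|\Delta f|^r$, which proves the other estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $h=h_j$, $I=I_j$ and $\delta=\min\{1,|\Delta h|\}$. The kernels $Q_j$ and $K_j$ use the same proposal rule. Record a step of either kernel as a \emph{move} $(a,y)$ if the proposal $y$ from component $a$ is accepted, and as a \emph{hold} otherwise. Let $\alpha$ and $\alpha'$ be the acceptance probabilities \eqref{eq:accept} for $Q_j$ and $K_j$. Let $s(x)$ and $s'(x)$ be their hold probabilities, both in $[1/2,1]$.

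\emph{Moments of $\delta$.} If $\log\alpha=\min\{0,z\}$, where $z$ is the logarithm of the ratio in \eqref{eq:accept}, then $\log\alpha'=\min\{0,z-\Delta h\}$. Consequently
\[
|\log(\alpha/\alpha')|\le|\Delta h|,\qquad
|\alpha-\alpha'|\le(\alpha+\alpha')\delta,\qquad
\alpha\le\alpha'\ \text{ when }\Delta h<0.
\]
The measure $\pi_0\otimes Q_j$ is symmetric, so the last of these gives
\begin{equation}\label{eq:deltaQ}
\E_{\pi_0\otimes Q_j}\delta^{2p}=2\,\E_{\pi_0\otimes Q_j}[\delta^{2p};\Delta h<0]\le2I^p.
\end{equation}
Put $v(x)=\int\delta(x,y)^2\,(Q_j+K_j)(x,dy)$. By Jensen's inequality and \eqref{eq:deltaQ}, $\|v\|_{L^p(\pi_0)}\le3I$.

\emph{One step.} The moves of the two kernels together have mass at most one. So $|s-s'|\le\int\delta\,d(Q_j+K_j)\le\sqrt v$, and $|\log(s/s')|\le\min\{2\sqrt v,\log2\}$.

Call a step \emph{large} if $\delta=1$. Let $\ell=0$ for a large step. For any other step, let $\ell$ be the log-likelihood ratio of its record under $Q_j$ against $K_j$. This is $\log(\alpha/\alpha')$ for a move and $\log(s/s')$ for a hold. Thus $|\ell|\le1$ and $\ell^2\le\delta^2+4v(x)$. Writing $\E_x$ for a step of $Q_j$ from $x$, we get $\E_x\ell^2\le5v(x)$. At stationarity, $\|\ell^2\|_p\le14I$.

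Now $\E_xe^{-\ell}$ is at least the probability that a step of $K_j$ from $x$ is not large, which is at least $1-v(x)$. Since $e^{-\ell}\le1-\ell+\ell^2$ for $|\ell|\le1$, it follows that $\E_x\ell\le6v(x)$.

\emph{Paths.} Run the stationary $Q_j$-chain $X_0,\dots,X_t$, and let $\ell_i$ belong to the step from $X_i$. Then $\sum_{i<t}\ell_i\le W+6\sum_{i<t}v(X_i)$, where $W=\sum_{i<t}(\ell_i-\E_{X_i}\ell)$ is a sum of martingale differences. By \eqref{eq:rio}, $\|W\|_{2p}^2\le112\,ptI$. Markov's inequality and \eqref{eq:deltaQ} give
\[
\Prob(W>1)\le(112\,ptI)^p,\qquad
\Prob\Bigl(6\sum_{i<t}v(X_i)>1\Bigr)\le(18\,tI)^p,\qquad
\Prob(\text{a step is large})\le2tI^p.
\]
These sum to at most $\beta=(132\,ptI)^p$. Outside the three events, the likelihood ratio of the whole record is at most $e^2$. Hence $\nu=\pi_0\otimes Q_j^t$ and $\nu'=\pi_0\otimes K_j^t$ satisfy $\nu(E)\le e^2\nu'(E)+\beta$ for every $E\subset\Theta^2$.

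\emph{Endpoints.} Let $E$ be the positive set in a Hahn decomposition of $\nu-2e^2\nu'$. Then $\nu(E)\le\nu(E)/2+\beta$, so $\nu(E)\le2\beta$, and $\nu\le2e^2\nu'$ off $E$. Exchanging the coordinates fixes $\nu$ and maps $\nu'$ to $e^{\Delta h}\nu'$. So $\nu\le2e^2e^{\Delta h}\nu'$ off the transposed set $E^\top$. The set $B=E\cup E^\top$ has $\nu(B)\le4\beta\le(528\,ptI)^p$, and both inequalities hold off $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
We write $\|\bar f\|_1$ as the correlation of $\Delta f$ with an antisymmetric function, and then show that this correlation changes little when the time scale doubles. Let $(X_i)$ be the stationary $K$-chain. Put $\Lambda=\Lambda_s(K)$, $N=n+1$, $\chi=1+6\Lambda\sqrt{pN\varepsilon}$ and $g=\sign\bar f$.

\emph{Duality.} Every bounded $u$ satisfies $|\langle\bar g,u\rangle|\le\|\bar u\|_1\le\Lambda\|\Delta u\|_s$. Let $s'\in[2,\infty]$ be conjugate to $s$. By the Hahn--Banach theorem there is $\varphi\in L^{s'}(\pi_0\otimes K)$ with $\|\varphi\|_{s'}\le\Lambda$ and
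\begin{equation}\label{eq:flow}
\E\bigl[\varphi(X_0,X_1)\,\Delta u(X_0,X_1)\bigr]=\langle\bar g,u\rangle\quad\text{for all bounded }u.
\end{equation}
Because $\pi_0\otimes K$ is symmetric, we may replace $\varphi$ by its antisymmetric part. The left side of \eqref{eq:flow} then equals both $-2\E[\varphi\,u(X_0)]$ and $2\E[\varphi\,u(X_1)]$. Write $\varphi_i=\varphi(X_i,X_{i+1})$. By the Markov property in each direction of time,
\begin{equation}\label{eq:cond}
\E[\varphi_i\mid X_0,\dots,X_i]=-\tfrac12\bar g(X_i),\qquad
\E[\varphi_i\mid X_{i+1},X_{i+2},\dots]=\tfrac12\bar g(X_{i+1}).
\end{equation}
Both are at most $1$ in absolute value.

\emph{A moment bound.} Let $S_m=\sum_{i<m}\varphi_i$ and $q=\min\{s',2pN\}\ge2$. By \eqref{eq:cond} and \eqref{eq:rio}, $S_m$ is the sum of a term bounded by $m$ and a martingale of $L^q$ norm at most $2\Lambda\sqrt{qm}\le3\Lambda\sqrt{pNm}$. Moreover,
\[
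1-\frac1q-\frac1r\ \ge\ \frac1s-\frac1r-\frac1{2pN}\ =\ \frac{1-1/N}{2p}\ >\ 0.
\]
H\"older's inequality with three factors therefore gives, for any bounded random variable $V$,
\begin{equation}\label{eq:holder}
\E|S_mV|\le\Bigl(m+3\Lambda\sqrt{pNm}\;\Prob(V\ne0)^{(1-1/N)/(2p)}\Bigr)\|V\|_r.
\end{equation}

\emph{Doubling the scale.} For $0\le k\le n$ define
\[
Z_k=(\one_{B_k^c}\Delta f)(X_0,X_{2^k}),\qquad z_k=\|Z_k\|_r,\qquad D_k=2^{-k}\,\E[S_{2^k}Z_k].
\]
By \eqref{eq:flow}, $D_0=\|\bar f\|_1$. By \eqref{eq:holder} and $2^{-n}\le\varepsilon$, we have $|D_n|\le\chi z_n$.

Fix $k<n$ and put $t=2^k$. Let $S'$ and $Z'$ be $S_t$ and $Z_k$ evaluated on the shifted path $X_t,\dots,X_{2t}$. Then $S_{2t}=S_t+S'$. Put $V=Z_{k+1}-Z_k-Z'$. By stationarity, $\E[S_tZ_k]=\E[S'Z']=tD_k$, so
\[
2t\,(D_{k+1}-D_k)=\E[S'Z_k]+\E[S_tZ']+\E[S_{2t}V].
\]
The first identity in \eqref{eq:cond} gives $|\E[S'Z_k]|\le tz_k$, and the second gives $|\E[S_tZ']|\le tz_k$.

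Increments of $f$ add along a path. Hence $V=0$ unless $(X_0,X_{2t})\in B_{k+1}$ or one of the pairs $(X_0,X_t)$, $(X_t,X_{2t})$ lies in $B_k$. It follows that $\Prob(V\ne0)\le(2t\varepsilon)^p+2(t\varepsilon)^p\le(4t\varepsilon)^p$. Since $4t\varepsilon\ge2^{-N}$,
\[
\Prob(V\ne0)^{(1-1/N)/(2p)}\le(4t\varepsilon)^{1/2}(4t\varepsilon)^{-1/(2N)}\le\sqrt{8t\varepsilon}.
\]
Now \eqref{eq:holder} with $m=2t$ gives $\E|S_{2t}V|\le2t\chi\|V\|_r\le2t\chi(z_{k+1}+2z_k)$. Therefore
\[
|D_{k+1}-D_k|\le z_k+\chi(z_{k+1}+2z_k).
\]
Summing over $k<n$ and adding $|D_n|$ gives $D_0\le4\chi\sum_{k=0}^nz_k$.
\end{proof}

\section{Score Error Proof}\label{app:score}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Let $Z$ be standard Gaussian on $\R^d$, and note that $a\ge2$.

\emph{Conductance.} We use two results of Andrieu, Lee, Power and Wang \cite[Section 1.1 and Corollary 16]{alpw}. First, a Metropolis kernel $P$ with proposal $R$ and acceptance rate at least $\alpha_0$ at every state satisfies
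\[
\|P(x,\cdot)-P(y,\cdot)\|_{\mathrm{TV}}\le\|R(x,\cdot)-R(y,\cdot)\|_{\mathrm{TV}}+1-\alpha_0.
\]
Second, if the left side is at most $1-\epsilon$ whenever $|x-y|\le\rho$, then under our isoperimetric hypothesis $P$ has conductance at least $\frac\epsilon4\min\{1,\rho\psi/2\}$.

By smoothness, the symmetry of $Z$ and Jensen's inequality, the acceptance rate at any $x$ is at least
\[
\E\bigl[e^{-L\sigma^2|Z|^2/2};\ \nabla U(x)\cdot Z\le0\bigr]\ge\tfrac12e^{-L\sigma^2d/2}\ge\tfrac12e^{-1/16}>0.45.
\]
The proposals from two points at distance at most $\sigma/2$ differ by at most $1/4$ in total variation. So we may take $\rho=\sigma/2$ and $\epsilon=1/5$. Laziness halves the conductance, and $\Phi\ge\sigma\psi/160$.

\emph{Discrepancy.} Take $p=1$, and let $X\sim\pi_0$ be independent of $Z$. Then $I_1\le\E\min\{1,\Delta h_1(X,X+\sigma Z)^2\}$. Let $G$ be the event that $\sigma|\nabla U(X)\cdot Z|\le1$ and $L\sigma^2|Z|^2\le1$. On $G$ we have $\pi_0(X)\le e^{3/2}\pi_0(X+u\sigma Z)$ for $0\le u\le1$. Changing variables from $x$ to $x+u\sigma z$ at fixed $u$ and $z$ gives
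\[
\E\bigl[\Delta h_1(X,X+\sigma Z)^2;G\bigr]\le\sigma^2\int_0^1\E\bigl[(\nabla h_1(X+u\sigma Z)\cdot Z)^2;G\bigr]\,du\le e^{3/2}\sigma^2F.
\]

To bound $\Prob(G^c)$, integrate the inequality $\pi_0(x-b)\ge\pi_0(x)\exp(b\cdot\nabla U(x)-L|b|^2/2)$ over $x$. This shows $\E e^{b\cdot\nabla U(X)}\le e^{L|b|^2/2}$ for every $b\in\R^d$. Taking $b=\pm a\sigma Z$,
\[
\E e^{\pm a\sigma Z\cdot\nabla U(X)}\le\E e^{|Z|^2/(4d)}=\Bigl(1-\frac1{2d}\Bigr)^{-d/2}\le\sqrt2.
\]
By Markov's inequality, $\Prob(G^c)\le2\sqrt2e^{-a}+\sqrt2e^{-a^2/2}\le5e^{-a}$. Since $e^{-a/2}=\psi^2/(eLd)$ and also $e^{-a/2}\le8/a^2$, we have $e^{-a}\le6\sigma^2\psi^2$.

Thus $I_1+1/M_1\le C\sigma^2(F+\psi^2)$. The upper bound on $M_1$ gives $N\le Ca$, and Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:ramp}]
Write $P=K_1$, $h=h_1$, $\Gamma_m=\Gamma_{1,m}$ and $a=H/w\le1$. The function $h$ has oscillation $H$, and $\min h\le0\le\max h$. So $|h|\le H$, which bounds both KL divergences.

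(a) One step changes $h$ by at most $a$, and only from states in $[0,w]$. Hence $I_1\le a^2w^{-2}=H^2w^{-4}$ for $p=1$. Also $\Phi\ge1/(6w^3)$ and $N\le C\log w$. Substitute these in \eqref{eq:intro}.

(b) Let $f$ equal $0$ up to $2w/5$, equal $1$ from $3w/5$ on, and be linear in between. Then $\Var_{\pi_0}f\ge c$ and $\E_{\pi_0\otimes Q}(\Delta f)^2\le Cw^{-4}$.

Off the diagonal, $\pi_0\otimes G_m=\Gamma_m/2$. By symmetry, $\Gamma_m(|\Delta h|\ge H/5)=2\Gamma_m(\Delta h\le-H/5)\le2w^{-8}$. If $\Delta f(x,y)\ne0$ and $|\Delta h(x,y)|<H/5$, then $x$ and $y$ both lie in $W=(w/5,4w/5)$. Since $\pi_0(W)\le w^{-2}$,
\begin{equation}\label{eq:ramp}
\int(\Delta f)^2\,d\Gamma_m\le2w^{-8}+w^{-2}\max_{x\in W}P^m(x,W).
\end{equation}
The right side is at most $3w^{-2}$ for every $m$. Lemma~\ref{lem:basic}(b) gives the claim.

(c) Suppose first that $m\ge w^2$. From a state in $(0,w)$, the chain $P$ moves left with probability $1/4$ and right with probability $e^{-a}/4$. On that interval, $V(x)=e^{ax/2}$ therefore satisfies
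\[
PV=\bigl(1-\tfrac14(1-e^{-a/2})^2\bigr)V\le e^{-a^2/40}\,V.
\]
Start from $x\in W$. The chain stays in $(0,w)$ for $m$ steps with probability at most $e^{H/2-H^2/40}\le w^{-4}$. It reaches $w$ before $0$ with probability at most $V(x)/V(w)\le e^{-H/10}=w^{-4}$. From $0$, invariance of $\pi_1$ gives $P^k(0,W)\le\pi_1(W)/\pi_1(0)\le w^{-7}$ for every $k$. Hence $P^m(x,W)\le3w^{-4}$. By \eqref{eq:ramp}, every mixture of $Q$ and $G_m$ has $\E(\Delta f)^2\le Cw^{-4}$, and so $\tau\ge cw^4$.

Suppose next that $m<w^2$. Take $\tilde f(x)=\min\{x,0\}/w^3$, whose variance is at least $c$. If $\Delta\tilde f(x,y)\ne0$, then one of $x,y$ is negative, and $h$ takes its minimum there. On such pairs,
\[
\Gamma_m=\min\{e^{h(x)},e^{h(y)}\}\cdot(\pi_1\otimes P^m)\le\pi_1\otimes P^m.
\]
The spectral theorem and the inequality $1-z^m\le m(1-z)$ on $[0,1]$ now give
\[
\int(\Delta\tilde f)^2\,d\Gamma_m\le m\,\E_{\pi_1\otimes P}(\Delta\tilde f)^2\le mw^{-6}\le w^{-4}.
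\]
Also $\E_{\pi_0\otimes Q}(\Delta\tilde f)^2\le w^{-6}$. Again $\tau\ge cw^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\epsilon$ be the supremum of the mean squared error over the allowed $v$ and $g$. We show that $\epsilon>F_0/(800n)$, and may assume $\epsilon\le1/100$.

\emph{What the algorithm learns.} Draw $v\sim\mathcal N(0,(F_0/d)\mathrm{Id})$. Given the exact draw, $v$ is Gaussian with covariance $\frac{F_0}{d+F_0}\mathrm{Id}$. Each evaluation reveals one linear functional of $v$, chosen from earlier information. So given the whole transcript, including the random seed, $v$ is Gaussian with covariance $\frac{F_0}{d+F_0}\Pi$, where $\Pi$ is an orthogonal projection of rank at least $d-n$. Its conditional mean $\hat v$ therefore satisfies
\[
\E|\hat v|^2\le F_0-\frac{(d-n)F_0}{d+F_0}\le\frac{2F_0n}d.
\]

\emph{What its output must contain.} Let $A$ be the event that $F_0/2\le|v|^2\le2F_0$ and $\max_i|v_i|\le1$. Then $\Prob(A^c)\le8/d+3F_0^2/d\le0.1$. Let $y(x)\in\{-1,1\}^d$ be the vector of signs of $x$, and fix $v\in A$. Under $\pi_0$ the coordinates of $y$ are independent. Their means $m_i$ satisfy $m_iv_i\ge\frac23v_i^2$ and $|m_i|\le|v_i|$.

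By Chebyshev's inequality, the set $G=\{x:v\cdot y(x)\ge F_0/6\}$ has $\pi_0(G)\ge1-72/F_0\ge0.9$. Hence $\E[\hat\pi(G)\mid v]\ge0.9-\sqrt\epsilon\ge0.8$. The vector $\hat y=\one_A\int_Gy\,d\hat\pi$ thus satisfies
\[
\E[v\cdot\hat y]\ge0.9\cdot0.8\cdot F_0/6=0.12\,F_0.
\]
For a unit vector $u$ we have $\pi_0((u\cdot y)^2)\le1+|m|^2\le3F_0$, so $|\int_Gy\,d\pi_0|^2\le3F_0$. Applying the definition of $\epsilon$ to the $d$ observables $\one_Gy_i$ gives $\E|\hat y|^2\le2d\epsilon+6F_0$.

\emph{Conclusion.} The measure $\hat\pi$ is a function of the transcript, and $|y|^2=d$. So
\[
\E|(v-\hat v)\cdot\hat y|\le\E\int|(v-\hat v)\cdot y|\,d\hat\pi\le\sqrt{F_0}\le0.02\,F_0.
\]
Therefore $\E[\hat v\cdot\hat y]\ge F_0/10$, and the Cauchy--Schwarz inequality gives
\[
\frac{F_0^2}{100}\le\frac{2F_0n}d\,(2d\epsilon+6F_0)=4F_0n\epsilon+\frac{12nF_0^2}d.
\]
The last term is less than $F_0^2/200$, so $\epsilon>F_0/(800n)$.
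\end{proof}

\end{document}
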